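\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Alg}{\textsc{ReCommit}\xspace}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\TT}{\mathcal T}
\newcommand{\OO}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\title{Regret Minimization in Partially Observable\\ Nonlinear Quadratic Control}
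\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the control of an unknown nonlinear system from a single trajectory of noisy outputs. The agent is given an arbitrary class of $N$ models with memory $h$. We show that if the control problem of the true model is smooth and gradient dominated, as it is for stable linear systems, then regret $\tilde\OO(\sqrt{hT\log N})$ is attainable against the optimal nonlinear controller. No identifiability, excitation, coverage or eluder dimension condition is needed, and the class may be misspecified. We prove a lower bound that matches in $T$, $h$ and $\log N$. We also show that open-loop exploration fails in this setting, and that without gradient dominance the regret can stay linear for a time exponential in $h$.
\end{abstract}

\section{Introduction}

An agent that controls an unknown system through noisy measurements has to learn the dynamics and track a latent state at once. Each task interferes with the other. A wrong model corrupts the state estimate, the estimate determines the inputs, and the inputs determine where the model is tested next. Regret, the cost paid in excess of that of the optimal controller, measures the combined effect.

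For stable linear systems with Gaussian noise and quadratic cost (LQG), \citet{lale2020regret} proposed to estimate the Markov parameters from an open-loop experiment and then commit to one controller. They stated a regret bound of $\tilde\OO(T^{2/3})$ and asked for $\tilde\OO(\sqrt T)$. That rate was obtained by \citet{simchowitz2020improper}, and the linear problem is now well understood \citep{ziemann2022regret,liu2026minimax}.

The linear theory rests on extrapolation: a linear model that predicts the response to white noise predicts the response to every input. A nonlinear model can be exact on all inputs tried so far and wrong on those of the optimal controller. Regret bounds for nonlinear systems usually restore extrapolation by assumption, through a known feature map, persistence of excitation, or a bounded eluder dimension. We ask whether $\sqrt T$ regret is possible without any such assumption.

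\textbf{Contributions:} We show that it is, whenever the control problem with \emph{known} dynamics is smooth and gradient dominated. This condition holds for strongly convex control problems and for some nonconvex ones. It concerns the true model only, and the other models in the class are unrestricted.

We propose \Alg, which commits to $\OO(\log T)$ controllers in turn. For a class of $N$ models with memory $h$, its regret is $\tilde\OO(\sqrt{hT\log N}+h^3\log N)$ (Theorem~\ref{thm:upper}). The leading term is minimax optimal up to powers of $\log T$ (Theorem~\ref{thm:lower}). Theorem~\ref{thm:necessary} shows that open-loop data cannot give such a guarantee and that gradient dominance cannot be dropped.

The analysis has two main steps. First, a causal filter estimates the innovations of the unknown system with total squared error $\OO(\log N)$, under any feedback and over any horizon. The estimates are also within relative entropy $\log N$ of white noise, so the closed-loop inputs behave like inputs simulated in advance. Second, mean-square prediction accuracy on the inputs of the \emph{current} controller gives an accurate gradient in the space of \emph{all} causal controllers. The agent therefore never uses a model outside the distribution on which it was fitted. Our results are statistical, and we do not claim that \Alg runs in polynomial time.

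\section{Preliminaries}

We write $|v|$ for the Euclidean norm and $\|A\|$ for the spectral norm. For a finite sequence, $\|v\|^2=\sum_t|v_t|^2$. For random vectors, $\langle X,Y\rangle=\E X^\top Y$ and $\|X\|_2^2=\E|X|^2$. The law $\mathcal N(0,I_m)$ is denoted by $\gamma$, and $\Phi$ is the standard normal distribution function. A Borel map of $\R^m$ is \emph{triangular} if its $j$th coordinate depends only on the first $j$ arguments and is an increasing bijection of $\R$ in the $j$th.

At time $t=1,\dots,T$ the agent observes $y_t\in\R^m$, applies $u_t\in\R^p$, and pays
\[
c_t=y_t^\top Qy_t+u_t^\top Ru_t,
\]
where $Q,R\succeq0$ are known. The benchmark uses inputs in a compact convex set $\U\ni0$. To leave room for exploration, the agent may use inputs in $\U^+=\U+[-1,1]^p$. The margin that \Alg needs tends to zero as $T$ grows. Let $M=\max_{u\in\U^+}|u|$.

\begin{definition}
A model with memory $h\ge1$ is a Borel map $f$ that generates outputs by
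\begin{equation}\label{eq:model}
y_t=f(x_t,e_t),\qquad x_t=(u_{t-1},e_{t-1},\dots,u_{t-h},e_{t-h}).
\end{equation}
The innovations $e_1,e_2,\dots$ are independent with law $\gamma$, and $u_t=0$, $e_t=0$ for $t\le0$. For every $x$, the map $f(x,\cdot)$ is a triangular $C^1$ diffeomorphism of $\R^m$.
\end{definition}

For linear $f$, \eqref{eq:model} is the usual description by $h$ Markov parameters, in innovations form. In general, inputs and noise may interact nonlinearly and the outputs need not be conditionally Gaussian. An agent that knows $f$ can recover the latent state $x_t$ by inverting \eqref{eq:model} recursively, as a Kalman filter does. Different models assign different states to the same data. We write $p^f_t$ for the conditional density of $y_t$ given the observed past under $f$.

Fix a model $f$. Its optimal average cost is
\[
J_*=\liminf_{n\to\infty}\ \inf\ \frac1n\,\E\sum_{t=1}^nc_t,
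\]
where the infimum is over all causal, possibly randomized, controllers that know $f$ and use inputs in $\U$. Define
\[
q(x)=\E_{e\sim\gamma}\big[f(x,e)^\top Qf(x,e)\big],\qquad
V_n(u,e)=\sum_{t=1}^n\big(q(x_t)+u_t^\top Ru_t\big).
\]
The expected cost of any controller over $n$ steps equals $\E V_n$.

\begin{assumption}[Stability]\label{as:stable}
There are $L\ge1$ and $\lambda_0,\dots,\lambda_h\ge0$ with $\sum_k\lambda_k\le L$ such that $|f(0,0)|\le L$ and, for inputs in $\U^+$,
\[
|f(x_t,e_t)-f(x'_t,e'_t)|\le\lambda_0|e_t-e'_t|+\sum_{k=1}^h\lambda_k\big(|u_{t-k}-u'_{t-k}|+|e_{t-k}-e'_{t-k}|\big).
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
There is $\beta\ge1$ such that, for all $n$ and $e$, the function $V_n(\cdot,e)$ has a $\beta$-Lipschitz gradient on $(\U^+)^n$.
\end{assumption}

Let $(e_t)_{t\in\mathbb Z}$ be independent with law $\gamma$. A \emph{policy} is a Borel function $\pi(e_0,e_{-1},\dots)$ with values in $\U$. Policies may be nonlinear and have infinite memory, and they form a closed convex subset $\Pi$ of $L^2$. For $u_t=\pi(e_t,e_{t-1},\dots)$, the average cost and its gradient are
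\[
J(\pi)=\E\big[q(x_0)+u_0^\top Ru_0\big],\qquad
\nabla J(\pi)=2Ru_0+\E\Big[\sum_{k=1}^h\frac{\partial q(x_k)}{\partial u_0}\,\Big|\,e_{\le0}\Big].
\]
A controller that knows $f$ can run $\pi$ by drawing $e_{\le0}$ itself, so $J(\pi)\ge J_*$.

\begin{assumption}[Gradient dominance]\label{as:pl}
There is $\theta\in(0,1]$ such that every $\pi\in\Pi$ admits $\pi'\in\Pi$ with
\[
\langle\nabla J(\pi),\pi'-\pi\rangle+2\beta\|\pi'-\pi\|_2^2\le-\theta\,\big(J(\pi)-J_*\big).
\]
\end{assumption}

This is the proximal Polyak--\L{}ojasiewicz condition of \citet{karimi2016linear}. The next lemma, proved in Appendix~\ref{app:cost}, gives two ways to check it.

\begin{lemma}\label{lem:sufficient}
Under Assumptions~\ref{as:stable} and~\ref{as:smooth}, Assumption~\ref{as:pl} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Every $V_n(\cdot,e)$ is $\alpha$-strongly convex. Then $\theta=\alpha/(4\beta)$.
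\item[(b)] $m=p=1$, $Q=1$, $R=0$, $\U=[-\bar u,\bar u]$, and $f(x,e)=g(x)+e$ with $g$ differentiable in the inputs. Moreover, $\pm g(x_t)\ge0$ whenever $u_{t-1}=\pm\bar u$, and
\[
a:=\inf\frac{\partial g(x_t)}{\partial u_{t-1}}-\sum_{k=2}^h\sup\Big|\frac{\partial g(x_t)}{\partial u_{t-k}}\Big|>0 .
\]
Then $\theta=a\min\{1/L,a/(2\beta)\}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Remark:} When $R\succ0$, case (a) includes linear models, models that are affine in the inputs with noise-dependent coefficients, and scalar models $g(x)+e$ with $g\ge0$ convex in the inputs. It also includes every smooth model once $R$ is large enough. Case (b) is nonlinear minimum-variance regulation, where $V_n$ need not be convex.

\medskip
The agent is given a class $\F$ of $N$ models with memory $h$. The plant itself need not have the form \eqref{eq:model}. Let $P_t$ be the true conditional law of $y_t$ given the observed past.

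\begin{assumption}\label{as:plant}
Some unknown $f_\star\in\F$ satisfies Assumptions~\ref{as:stable}--\ref{as:pl} and, under every controller with inputs in $\U^+$,
\[
\sum_{t=1}^T\E\,\KL\big(P_t\,\|\,p_t^{f_\star}\big)\le T\eps^2 .
\]
\end{assumption}

From now on $q$, $J$ and $J_*$ refer to $f_\star$, and
\[
\reg(T)=\E\sum_{t=1}^Tc_t-TJ_* .
\]
If the plant belongs to $\F$, then $\eps=0$ and $J_*$ is its optimal average cost. The letter $C$ denotes constants that are polynomial in $m,p,M,L,\beta,1/\theta,\|Q\|,\|R\|$. They do not depend on $h$, $N$, $\eps$ or $T$.

\section{Explore, Commit, and Repeat}

\Alg, shown in Algorithm~\ref{alg}, works in phases. In each phase it applies a fixed policy to estimated innovations $\hat e_t$ and adds a small random dither. It then fits a model to the data of that phase and uses the model to take one gradient step in $\Pi$.

Let $T\ge3$ and $d\ge\max\{1,\log N+T\eps^2\}$. The parameters are
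\begin{gather*}
\sigma=\min\{1,(hd/T)^{1/4}\},\quad r=1+\theta/2,\quad n_i=\lceil r^i\rceil,\quad I=\lceil\log T/\log r\rceil,\quad H=Ih+1,\\
\Lambda=4m+32\log T,\quad B=2(1+\|Q\|)L^2\big((1+M)^2+\Lambda\big),\quad K=2L\sqrt{pB\|Q\|}.
\end{gather*}
Thus $I,B,K^2\le C\log T$. We truncate the observed and the predicted output costs:
\[
\ell_t=\min\{B,\,y_t^\top Qy_t\},\qquad \ell_f(x,e)=\min\{B,\,f(x,e)^\top Qf(x,e)\}.
\]
The state estimate is $\hat x_t=(u_{t-1},\hat e_{t-1},\dots,u_{t-h},\hat e_{t-h})$, with $\hat e_t=0$ for $t\le0$.

\begin{algorithm}[htb]
\caption{\Alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $h$, $\F$, $d$, $\U$, $Q$, $R$, $L$, $\beta$, $\theta$. Set $\pi_1=0$.
\FOR{phase $i=1,2,\dots$, stopping after time $T$}
\FOR{$H+n_i$ steps}
\STATE Observe $y_t$ and compute $\hat e_t$ by \eqref{eq:filter}
\STATE Draw $\xi_t$ uniformly from $\{-1,1\}^p$ and apply $u_t=\pi_i(\hat e_t,\hat e_{t-1},\dots)+\sigma\xi_t$
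\ENDFOR
\STATE Let $\TT_i$ be the times of this phase after its first $H$ steps
\STATE Fit $f_i\in\arg\min_{f\in\F}\sum_{t\in\TT_i}\big(\ell_f(\hat x_t,\hat e_t)-\ell_t\big)^2$
\STATE Set $\pi_{i+1}=\Proj_\U\big(\pi_i-\widehat\nabla_{f_i}(\pi_i)/(2\beta)\big)$, with $\widehat\nabla$ given by \eqref{eq:grad}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
Under Assumption~\ref{as:plant}, \Alg satisfies
\[
\reg(T)\le C\Big(\sqrt{hdT}\,\log^{3/2}T+h^3d\,\log^6T\Big).
\]
In particular, for $N\ge2$ and the smallest allowed $d$, the leading term is $\tilde\OO\big(\sqrt{hT\log N}+\sqrt h\,\eps T\big)$.
\end{theorem}

Infinite classes are handled by covering. The following is a typical instance.

\begin{corollary}\label{cor:param}
Let $h\le T$, and let the plant be one of the models $f_\vartheta(x,e)=g_\vartheta(x)+e$, where $\vartheta$ ranges over a subset of the unit ball of $\R^D$. Suppose that all these models satisfy Assumptions~\ref{as:stable}--\ref{as:pl} and that $|g_\vartheta(x)-g_{\vartheta'}(x)|\le L|\vartheta-\vartheta'|(1+|x|)$. Suppose also that, for each model and each input sequence, the map from outputs to innovations is $L$-Lipschitz in $\|\cdot\|$. Then regret $\tilde\OO(\sqrt{hDT}+h^3D)$ is attainable against the optimal controller of the plant.
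\end{corollary}

Both results are proved in Appendix~\ref{app:upper}. In the lemmas below we assume Assumption~\ref{as:plant} and $hd\le T$, since Theorem~\ref{thm:upper} is immediate when $hd>T$. We write $I'\le I$ for the number of phases, which is deterministic.

\subsection{Learning the Innovations}

Let $w_t(f)\propto\prod_{s<t}p_s^f(y_s)$ be the posterior on $\F$ under the uniform prior, and let $\bar p_t=\sum_fw_t(f)p_t^f$. For $Y\sim\bar p_t$, the $j$th coordinate of the estimate is
\begin{equation}\label{eq:filter}
\hat e_t^{\,j}=\Phi^{-1}\Big(\Pr\big(Y^j\le y_t^j\ \big|\ Y^1=y_t^1,\dots,Y^{j-1}=y_t^{j-1}\big)\Big).
\end{equation}
This is the transform of \citet{rosenblatt1952remarks}. It is triangular and carries $\bar p_t$ to $\gamma$. For a single output it reads $\hat e_t=\Phi^{-1}\big(\sum_fw_t(f)\Phi(e_t^f)\big)$, where $e^f_t$ is the innovation that $f$ assigns to the data.

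Along the actual trajectory, $e_t$ and $x_t$ denote the innovation and the state that $f_\star$ assigns to the data. Thus $y_t=f_\star(x_t,e_t)$ holds exactly, even when $\eps>0$. Let $\G_t$ be the $\sigma$-field generated by the outputs and the agent's random draws up to time $t$.

\begin{lemma}[Innovation Estimation]\label{lem:filter}
Under every controller with inputs in $\U^+$,
\[
\sum_{t=1}^T\E\,\KL\big(\mathrm{Law}(\hat e_t\mid\G_{t-1})\,\|\,\gamma\big)\le d,\qquad
\sum_{t=1}^T\E|\hat e_t-e_t|^2\le8d .
\]
\end{lemma}

The proof is in Appendix~\ref{app:filter}. For $\eps=0$ the bounds do not grow with $T$. The error in the latent state therefore does not accumulate, even if $f_\star$ is never identified.

\subsection{System Identification}

For $\pi\in\Pi$, the \emph{reference law} makes all of $e_t\sim\gamma$ and $\xi_t\sim\mathrm{Unif}\{-1,1\}^p$, $t\in\mathbb Z$, independent, and sets $u_t=\pi(e_t,e_{t-1},\dots)+\sigma\xi_t$. We write $\E^\pi$ for its expectation. This law does not involve the plant, so the agent can simulate it. Define the prediction error of $f$ and its truncated mean square by
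\[
\varphi_f=\ell_f-\ell_{f_\star},\qquad \delta^2(f,\pi)=\E^\pi\min\{\varphi_f(x_0,e_0)^2,\,1/H\}.
\]

\begin{lemma}[Prediction Error]\label{lem:ident}
The fitted models satisfy $\sum_{i<I'}n_i\,\E\,\delta^2(f_i,\pi_i)\le Cd\log T$.
\end{lemma}

The proof, in Appendix~\ref{app:ident}, uses Lemma~\ref{lem:filter} to pass from the closed loop to the reference law. Truncating at $1/H$ avoids a loss of a factor $H$ from the overlap between consecutive states. This is what gives the optimal dependence on $h$.

\subsection{Designing the Next Controller}

Given a model $f$, the agent computes the correlation between one dither vector and the costs that $f$ predicts after it:
\begin{equation}\label{eq:grad}
G_f(\pi)=\frac1\sigma\,\E^\pi\Big[\xi_0\sum_{k=1}^h\ell_f(x_k,e_k)\,\Big|\,e_{\le0}\Big],\qquad
\widehat\nabla_f(\pi)=2R\pi+\mathrm{clip}_K\,G_f(\pi).
\end{equation}
Here $\mathrm{clip}_K$ is the projection onto the ball of radius $K$. No derivative of $f$ is used.

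\begin{lemma}[Prediction Error Controls Gradient Error]\label{lem:grad}
For $f\in\F$ and $\pi\in\Pi$, let $\eta=\|\widehat\nabla_f(\pi)-\nabla J(\pi)\|_2$. Then
\begin{align}
\eta^2&\le C\Big(\sigma^2+\frac h{\sigma^2}\,\E^\pi\varphi_f(x_0,e_0)^2\Big),\label{eq:grad1}\\
\eta^2&\le C\Big(\sigma^2+\Big(\frac h{\sigma^2}+h^3\log^5T\Big)\delta^2(f,\pi)\Big).\label{eq:grad2}
\end{align}
Moreover, $\pi^+=\Proj_\U\big(\pi-\widehat\nabla_f(\pi)/(2\beta)\big)$ satisfies
\begin{equation}\label{eq:descent}
J(\pi^+)-J_*\le(1-\theta)\big(J(\pi)-J_*\big)+\eta^2/\beta .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:grad}. The lemma also bounds the suboptimality of a model-based design. If the update computed from $f$ leaves $\pi$ unchanged, then $J(\pi)-J_*\le C(\sigma^2+h\,\E^\pi\varphi_f^2/\sigma^2)$. So a model that predicts well on the dithered inputs of its own controller certifies that controller against all others.

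\section{Regret Analysis of \Alg}

Let $\Delta_i=J(\pi_i)-J_*$. We first compare the actual cost with the cost of running each $\pi_i$ on the true innovations. We then bound the gaps $\Delta_i$, and finally give lower bounds.

\subsection{Regret of Exploration and State Estimation}

\begin{lemma}\label{lem:transfer}
The regret of \Alg satisfies
\[
\reg(T)\le\sum_{i\le I'}n_i\,\E\Delta_i+C\Big(T\sigma^2+\sqrt{hdT}\log^{3/2}T+h\log^3T\Big).
\]
\end{lemma}

The three terms in parentheses account for the dither, the use of estimated innovations, and the changes of policy. The proof, in Appendix~\ref{app:upper}, needs no continuity of the policies.

\subsection{Regret of the Committed Controllers}

\begin{lemma}\label{lem:gaps}
The policies chosen by \Alg satisfy
\[
\sum_{i\le I'}n_i\,\E\Delta_i\le C\Big(T\sigma^2+\frac{hd\log T}{\sigma^2}+h^3d\log^6T\Big).
\]
\end{lemma}

This is also proved in Appendix~\ref{app:upper}. By \eqref{eq:descent} the gap contracts faster than the phases grow, so only the gradient errors contribute. With $\sigma^4=hd/T$, the two lemmas give Theorem~\ref{thm:upper}.

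\subsection{Regret Lower Bounds}

In this subsection $m=p=1$, $Q=R=1$, $\U=[-1,1]$, and the plant belongs to the class. The constants $c,C_0>0$ are absolute, and so are $L,\beta,\theta$ whenever an assumption is said to hold.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
For all integers $D\ge h\ge1$ and $T\ge C_0D^5h$ there is a class of $N=2^D$ models with memory $h$, each satisfying Assumptions~\ref{as:stable}--\ref{as:pl}, such that every agent has
\[
\reg(T)\ge c\sqrt{hT\log N}
\]
on at least one of them.
\end{theorem}

\begin{theorem}\label{thm:necessary}
Let $h\ge200$.
\begin{enumerate}
\item[(a)] There are two models with memory $h$, both satisfying Assumptions~\ref{as:stable}--\ref{as:pl}, such that every $\pi\in\Pi$ has $J(\pi)-J_*\ge c$ on one of them. Yet every open-loop experiment of length $T$ has laws within total variation distance $Te^{-ch}$ under the two models.
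\item[(b)] There is a class of at most $2^h$ models with memory $h$, each satisfying Assumptions~\ref{as:stable} and~\ref{as:smooth}, such that for every $T\le e^{h/8}/(4h)$ every agent has $\reg(T)\ge T$ on one of them.
\end{enumerate}
\end{theorem}

By part (a), a policy chosen after open-loop exploration has a constant gap unless the exploration is exponentially long, even when $N=2$. The proofs are in Appendix~\ref{app:lower}.

\section{Related Works}

For linear systems with observed state, the optimal regret is of order $\sqrt T$ \citep{abbasi2011regret,simchowitz2020naive}. \citet{mania2019certainty} showed that the loss of certainty equivalence is quadratic in the parameter error. Lemma~\ref{lem:grad} plays this role here, with prediction error in place of parameter error. Under partial observation, the explore-then-commit analysis of \citet{lale2020regret} was followed by a $\tilde\OO(\sqrt T)$ bound \citep{simchowitz2020improper}, a polylogarithmic bound under an excitation condition \citep{lale2020log}, and lower bounds \citep{ziemann2022regret}. \citet{liu2026minimax} classifies the minimax rates for compact affine families of LQG systems, and \citet{lee2024nonasymptotic} allow a misspecified linear parametrization. Our policies are a nonlinear version of the disturbance-response controllers of \citet{simchowitz2020improper}. As they do, we use the quadratic tolerance of gradient methods to gradient errors; see also \citet{devolder2014first}.

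For nonlinear systems, \citet{kakade2020information} treat episodic control with observed state and dynamics in a known kernel space. \citet{lale2021model,lale2024falcon} treat partial observation with Fourier features and compare with a model predictive controller that knows the dynamics. \citet{muehlebach2025sample} allow general model classes, with observed state and an excitation condition. General theories of reinforcement learning bound regret through structural quantities of the whole class \citep{russo2013eluder,foster2021statistical,liu2022partially}. Closest in spirit is \citet{dong2021provable}. They ascend the reward of a learned model and find local optima without an eluder condition, in deterministic bandits and in episodic problems with deterministic dynamics. The idea that a model needs to be accurate only locally comes from that work. We obtain optimal regret for stochastic, partially observed systems without resets.

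Estimating derivatives by random perturbation is classical \citep{spall1992multivariate,flaxman2005online}, as is tuning a controller through repeated closed-loop experiments \citep{hjalmarsson1998iterative}. Lemma~\ref{lem:filter} combines the sequential probability integral transform \citep{rosenblatt1952remarks,dawid1984statistical}, the redundancy bound for Bayes mixtures, and the coordinatewise transport argument of \citet{talagrand1996transportation}. That this transport can be carried out online is emphasized by \citet{beigi2025new}. Theorem~\ref{thm:lower} uses Assouad's method, as \citet{shamir2013complexity} and \citet{simchowitz2020naive} do for related problems.

\section{Conclusion and Future Work}

We showed that $\sqrt T$ regret under partial observation does not require linearity, or any ability to extrapolate from the data. For smooth and gradient dominated control problems, the minimax regret over classes of $N\ge2^h$ models with memory $h$ is $\tilde\Theta(\sqrt{hT\log N})$ once $T$ exceeds a polynomial in $\log N$. It is attained by committing to logarithmically many controllers.

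Three questions remain. \Alg keeps a posterior over $\F$ and evaluates nested expectations, and an efficient implementation for concrete classes would be valuable. Our models have finite memory, which excludes unstable plants. Finally, we do not know whether the additive term $h^3\log N$ or the dependence on $\eps$ can be improved.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

Appendix~\ref{app:cost} derives the properties of the average cost. Appendices~\ref{app:filter}, \ref{app:ident} and~\ref{app:grad} analyze the filter, the fitted models and the gradient step, and Appendix~\ref{app:upper} combines them. Appendix~\ref{app:lower} proves the lower bounds. Appendix~\ref{app:tech} collects the standard inequalities that we use.

\section{The Average Cost and Its Gradient, Proof of Lemma~\ref{lem:sufficient}}\label{app:cost}

For a stationary process $(u_t,e_t)_{t\in\mathbb Z}$ with $u_t\in\U^+$ and $e_t\sim\gamma$, put
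\[
\mathsf J(u)=\E\big[q(x_0)+u_0^\top Ru_0\big],\qquad
\Gamma_t(u)=2Ru_t+\sum_{k=1}^h\frac{\partial q(x_{t+k})}{\partial u_t}.
\]
The derivatives exist because $q(x_n)=V_n-V_{n-1}-u_n^\top Ru_n$. By Assumption~\ref{as:stable}, $q(x_t)$ and these derivatives have finite moments of all orders. If $u$ is generated by $\pi\in\Pi$, then $J(\pi)=\mathsf J(u)$ and $\nabla J(\pi)=\E[\Gamma_0(u)\mid e_{\le0}]$.

\begin{lemma}\label{lem:stationary}
If $(u,u',e)$ is stationary, then $\|\Gamma_0(u')-\Gamma_0(u)\|_2\le\beta\|u'_0-u_0\|_2$ and
\[
\mathsf J(u')-\mathsf J(u)-\langle\Gamma_0(u),u_0'-u_0\rangle\le\frac\beta2\|u'_0-u_0\|_2^2 .
\]
If every $V_n(\cdot,e)$ is $\alpha$-strongly convex, the left side is at least $\frac\alpha2\|u'_0-u_0\|_2^2$.
\end{lemma}

\begin{proof}
Write the corresponding inequality for $V_n(\cdot,e)$ at $(u_1,\dots,u_n)$ and $(u'_1,\dots,u'_n)$, and take expectations. For $h<t\le n-h$, the $t$th summand of $V_n$ equals its stationary version, and $\partial V_n/\partial u_t=\Gamma_t$. The other $2h$ indices contribute an amount that is bounded uniformly in $n$. Divide by $n$ and let $n\to\infty$.
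\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sufficient}]
(a) By Lemma~\ref{lem:stationary}, $J$ is continuous and strongly convex on $\Pi$, so it has a minimizer $\pi^*$. We first show that $J(\pi^*)=J_*$.

Optimality gives $\langle\nabla J(\pi^*),\pi-\pi^*\rangle\ge0$ for all $\pi\in\Pi$. Take $\pi$ equal to a constant $v$ on an arbitrary event and to $\pi^*$ elsewhere, with $v$ in a countable dense subset of $\U$. It follows that, almost surely, $\nabla J(\pi^*)^\top(v-\pi^*)\ge0$ for all $v\in\U$.

Let $u^*$ be generated by $\pi^*$, and let $u$ be the inputs of any causal controller with values in $\U$. Since $u_t$ depends only on $e_{\le t}$ and on independent randomness, $\langle\Gamma_t(u^*),u_t-u_t^*\rangle\ge0$. Convexity of $V_n$ now gives $\E V_n(u,e)\ge nJ(\pi^*)-\OO(1)$. The error comes from the $2h$ boundary indices and is uniform in $n$ and $u$. Hence $J_*\ge J(\pi^*)$, and equality follows.

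Finally take $\pi'=\pi+\theta(\pi^*-\pi)$. By Lemma~\ref{lem:stationary}, the left side in Assumption~\ref{as:pl} is at most
\[
-\theta\big(J(\pi)-J_*\big)+\big(2\beta\theta^2-\alpha\theta/2\big)\|\pi^*-\pi\|_2^2 .
\]
The last term vanishes for $\theta=\alpha/(4\beta)$.

(b) Let $u$ be generated by $\pi$ and put $v_t=g(x_{t+1})$, a function of $e_{\le t}$. Then $J(\pi)=1+\|v_0\|_2^2$ and $J_*\ge1$. The sign condition and Assumption~\ref{as:stable} give $-L(\bar u-u_0)\le v_0\le L(u_0+\bar u)$. So $\pi'=\pi-sv_0$ belongs to $\Pi$ for $0\le s\le1/L$. By stationarity and the Cauchy--Schwarz inequality,
\[
\langle\nabla J(\pi),v_0\rangle=2\sum_{k=1}^h\E\Big[v_0\,\frac{\partial g(x_1)}{\partial u_{1-k}}\,v_{1-k}\Big]\ge2a\|v_0\|_2^2 .
\]
For $s=\min\{1/L,a/(2\beta)\}$, the left side in Assumption~\ref{as:pl} is at most $(-2as+2\beta s^2)\|v_0\|_2^2\le-as\,(J(\pi)-J_*)$.
\end{proof}

\section{Innovation Estimation, Proof of Lemma~\ref{lem:filter}}\label{app:filter}

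\begin{lemma}\label{lem:transport}
Let $Y$ be a random vector in $\R^m$ and let $S_1,S_2$ be triangular maps. Then
\[
\E|S_1(Y)-S_2(Y)|^2\le4\,\KL\big(\mathrm{Law}(S_1(Y))\,\|\,\gamma\big)+4\,\KL\big(\mathrm{Law}(S_2(Y))\,\|\,\gamma\big).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Fix $j$ and condition on $Y^1,\dots,Y^{j-1}$. This is the same as conditioning on the first $j-1$ coordinates of $S_l(Y)$, for either $l$. The conditional law of $S_l^j(Y)$ has a density, so the conditional distribution function $F$ of $Y^j$ is continuous. Hence $W^j=\Phi^{-1}(F(Y^j))$ is conditionally standard normal.

Both $W^j$ and $S_l^j(Y)$ are nondecreasing functions of $Y^j$. By Theorem~\ref{thm:talagrand}, the conditional mean of $(S_l^j(Y)-W^j)^2$ is at most twice the conditional relative entropy of $S_l^j(Y)$ from $\mathcal N(0,1)$. Summing over $j$ with the chain rule gives $\E|S_l(Y)-W|^2\le2\,\KL(\mathrm{Law}(S_l(Y))\|\gamma)$. The vector $W$ is the same for $l=1,2$, which proves the claim.
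\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Bayes' rule gives
\[
\prod_t\bar p_t(y_t)=\frac1N\sum_{f\in\F}\prod_tp_t^f(y_t)\ge\frac1N\prod_tp_t^{f_\star}(y_t).
\]
By the chain rule and Assumption~\ref{as:plant}, $\sum_t\E\,\KL(P_t\|\bar p_t)\le\log N+T\eps^2\le d$.

Given $\G_{t-1}$, both $\hat e_t$ and $e_t$ are triangular functions of $y_t$. These maps carry $\bar p_t$ and $p_t^{f_\star}$, respectively, to $\gamma$. Relative entropy is invariant under bijections, so
\begin{equation}\label{eq:invariance}
\KL\big(\mathrm{Law}(\hat e_t\mid\G_{t-1})\|\gamma\big)=\KL(P_t\|\bar p_t),\qquad
\KL\big(\mathrm{Law}(e_t\mid\G_{t-1})\|\gamma\big)=\KL(P_t\|p^{f_\star}_t).
\end{equation}
This proves the first bound. For the second, apply Lemma~\ref{lem:transport} conditionally on $\G_{t-1}$ and sum over $t$.
\end{proof}

We record three consequences for the truncated costs. The map $y\mapsto\min\{B,y^\top Qy\}$ is $2\sqrt{B\|Q\|}$-Lipschitz, and $\ell_t=\ell_{f_\star}(x_t,e_t)$. Let $\rho_t=\ell_{f_\star}(\hat x_t,\hat e_t)-\ell_t$. Assumption~\ref{as:stable} and Young's convolution inequality give
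\begin{equation}\label{eq:rho}
\E\|\rho\|^2\le4B\|Q\|L^2\,\E\|\hat e-e\|^2\le Cd\log T .
\end{equation}
Next, $|y_t|^2\le2L^2(1+M)^2+2L\sum_k\lambda_k|e_{t-k}|^2$. By the choice of $B$,
\begin{equation}\label{eq:overshoot}
0\le y_t^\top Qy_t-\ell_t\le2\|Q\|L\sum_{k=0}^h\lambda_k\big(|e_{t-k}|^2-\Lambda\big)_+ .
\end{equation}
For $e\sim\gamma$ we have $\E\exp\big((|e|^2-\Lambda)_+/4\big)\le1+2^{m/2}\exp(-\Lambda/4)\le1+T^{-8}$. Lemma~\ref{lem:dv} and \eqref{eq:invariance} therefore give, along the actual trajectory,
\begin{equation}\label{eq:tail}
\E\sum_{t=1}^T\big(y_t^\top Qy_t-\ell_t\big)\le C(T\eps^2+1)\le Cd .
\end{equation}
Under a reference law the innovations are exactly Gaussian. There \eqref{eq:overshoot} and the inequality $\exp(s/4)-1\ge s^2/32$ for $s\ge0$ give
\begin{equation}\label{eq:tailref}
\big\|f_\star(x_k,e_k)^\top Qf_\star(x_k,e_k)-\ell_{f_\star}(x_k,e_k)\big\|_2\le CT^{-4}.
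\end{equation}
Nothing in this appendix uses the condition $hd\le T$.

\section{Prediction Error of the Fitted Models, Proof of Lemma~\ref{lem:ident}}\label{app:ident}

By induction from \eqref{eq:grad}, the policy $\pi_i$ depends only on $e_0,\dots,e_{-(i-1)h}$. Condition on the history before phase $i$, which fixes $\pi_i$. For $t\in\TT_i$, the triple $(\hat x_t,\hat e_t,u_t)$ is then a fixed function of $(\hat e_s,\xi_s)_{t-H<s\le t}$, and all these times lie in phase $i$.

Let $\E^\circ$ denote expectation when the variables $\hat e_s,\xi_s$ of phase $i$ are replaced by independent Gaussian vectors and independent sign vectors. Under $\E^\circ$, each triple has the law of $(x_0,e_0,u_0)$ under $\E^{\pi_i}$. Triples whose times agree modulo $H$ are independent.

Let $\kappa_i$ be the relative entropy of the actual conditional law of these variables from this product law. Since $\xi_s$ is drawn afresh after $y_s$, the chain rule and Lemma~\ref{lem:filter} give $\sum_i\E\kappa_i\le d$. By Lemma~\ref{lem:dv}, every bounded function $Z$ of these variables and of the earlier history satisfies
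\begin{equation}\label{eq:change}
\E Z\le\E\kappa_i+\E\log\E^\circ\exp Z .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
Fix $i<I'$, so that $|\TT_i|=n_i$. Let $\psi_{f,t}=\min\{H\varphi_f(\hat x_t,\hat e_t)^2,1\}$ and
\[
Z=\max_{f\in\F}\ \frac1H\sum_{t\in\TT_i}\Big(\frac12\E^\circ\psi_{f,t}-\psi_{f,t}\Big).
\]
By Lemma~\ref{lem:dependent}, $\E^\circ\exp Z\le N$. Also $\E^\circ\psi_{f,t}=H\delta^2(f,\pi_i)$ for each fixed $f$. Applying \eqref{eq:change} and bounding $Z$ below by its term with $f=f_i$ gives
\[
\frac{n_i}2\,\E\,\delta^2(f_i,\pi_i)\le\E\sum_{t\in\TT_i}\varphi_{f_i}(\hat x_t,\hat e_t)^2+\E\kappa_i+\log N .
\]
The residual of $f$ in the least squares fit is $\varphi_f(\hat x_t,\hat e_t)+\rho_t$, and that of $f_\star$ is $\rho_t$. Since $f_i$ minimizes the residual norm, the triangle inequality gives $\sum_{t\in\TT_i}\varphi_{f_i}(\hat x_t,\hat e_t)^2\le4\sum_{t\in\TT_i}\rho_t^2$. Sum over $i$, and use \eqref{eq:rho} and $I\le C\log T$.
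\end{proof}

\section{Gradient Error, Proof of Lemma~\ref{lem:grad}}\label{app:grad}

All expectations in this appendix are under the reference law of $\pi$. Let $u^\circ_t=u_t-\sigma\xi_t$, which does not depend on the dither, and abbreviate $G_\star=G_{f_\star}(\pi)$.

\paragraph{Bias for the true model.}
For any function $A$ of the inputs and innovations, averaging $\sigma^{-1}\xi_0^jA$ over the sign $\xi_0^j$ gives a central difference quotient of $A$ in the coordinate $u_0^j$. The function $\sum_{k=1}^h\ell_{f_\star}(x_k,e_k)$ is $2L\sqrt{B\|Q\|}$-Lipschitz in $u_0$. Hence $|G_\star|\le K$.

Let $G^\circ=\sigma^{-1}\E[\xi_0\sum_{k=1}^hq(x_k)\mid e_{\le0}]$. For $k\ge1$, the innovation $e_k$ is independent of $(x_k,\xi_0,e_{\le0})$. So we may replace $q(x_k)$ in $G^\circ$ by $f_\star(x_k,e_k)^\top Qf_\star(x_k,e_k)$. Since $h\le T$ and $\sigma\ge T^{-1/4}$, \eqref{eq:tailref} gives
\[
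\|G_\star-G^\circ\|_2\le ChT^{-4}/\sigma\le C\sigma .
\]
By Assumption~\ref{as:smooth}, the central difference quotient of $\sum_kq(x_k)$ in $u_0^j$ is within $2\sigma(\beta+2\|R\|)$ of the $j$th coordinate of $\Gamma_0(u)-2Ru_0$. By Lemma~\ref{lem:stationary}, $\|\Gamma_0(u)-\Gamma_0(u^\circ)\|_2\le\beta\sigma\sqrt p$. Conditioning on $e_{\le0}$ yields
\begin{equation}\label{eq:bias}
\|2R\pi+G_\star-\nabla J(\pi)\|_2\le C\sigma .
\end{equation}

\paragraph{Effect of the model error.}
For a bounded function $\chi$, write $\chi_k=\chi(x_k,e_k)$ and $G[\chi]=\sigma^{-1}\sum_{k=1}^h\E[\xi_0\chi_k\mid e_{\le0}]$. Given the whole sequence $e$, the coordinates of $\xi_{-1},\dots,\xi_{-h}$ are orthonormal. The Cauchy--Schwarz and Jensen inequalities, stationarity, and Bessel's inequality give in turn
\begin{equation}\label{eq:bessel}
\|G[\chi]\|_2^2\le\frac h{\sigma^2}\sum_{k=1}^h\big\|\E[\xi_0\chi_k\mid e]\big\|_2^2
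=\frac h{\sigma^2}\sum_{k=1}^h\big\|\E[\xi_{-k}\chi_0\mid e]\big\|_2^2\le\frac h{\sigma^2}\,\E\chi_0^2 .
\end{equation}
Let $X=\mathrm{clip}_KG_f(\pi)-G_\star$. Since $|G_\star|\le K$, we have $|X|\le\min\{2K,|G[\varphi_f]|\}$. Together with \eqref{eq:bias} and \eqref{eq:bessel}, this proves \eqref{eq:grad1}.

For \eqref{eq:grad2}, split $\varphi_f=\chi'+\chi''$ with $\chi'=\varphi_f\mathbf 1\{\varphi_f^2\le1/H\}$, and write $\delta^2=\delta^2(f,\pi)$. Considering which of $|G[\chi']|$ and $|G[\chi'']|$ is larger shows that
\[
|X|^2\le4|G[\chi']|^2+4K|G[\chi'']| .
\]
By \eqref{eq:bessel}, $\E|G[\chi']|^2\le h\delta^2/\sigma^2$. Since $|\varphi_f|\le B$ and $\Pr(\varphi_f^2>1/H)\le H\delta^2$, we also have $\E|G[\chi'']|\le\sqrt p\,hBH\delta^2/\sigma$. Therefore
\[
\|X\|_2^2\le C\delta^2\Big(\frac h{\sigma^2}+\frac{h^2\log^{5/2}T}\sigma\Big)\le C\delta^2\Big(\frac h{\sigma^2}+h^3\log^5T\Big).
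\]
With \eqref{eq:bias}, this proves \eqref{eq:grad2}.

\paragraph{Descent.}
The policy $\pi^+$ minimizes $\Psi(\pi')=\langle\widehat\nabla_f(\pi),\pi'-\pi\rangle+\beta\|\pi'-\pi\|_2^2$ over $\Pi$. Use Lemma~\ref{lem:stationary}, and use $\eta s\le\eta^2/(2\beta)+\beta s^2/2$ twice. For every $\pi'\in\Pi$,
\[
J(\pi^+)-J(\pi)\le\Psi(\pi^+)+\frac{\eta^2}{2\beta}\le\Psi(\pi')+\frac{\eta^2}{2\beta}
\le\langle\nabla J(\pi),\pi'-\pi\rangle+2\beta\|\pi'-\pi\|_2^2+\frac{\eta^2}\beta .
\]
Assumption~\ref{as:pl} now gives \eqref{eq:descent}. \qed

\section{Regret Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\hat c_t=\ell_{f_\star}(\hat x_t,\hat e_t)+u_t^\top Ru_t$, which lies in $[0,B']$ for $B'=B+\|R\|M^2$. Then
\[
c_t=\hat c_t-\rho_t+\big(y_t^\top Qy_t-\ell_t\big).
\]
By \eqref{eq:rho} and \eqref{eq:tail}, the last two terms contribute at most $C\sqrt{dT\log T}+Cd$ in expectation, and $d\le\sqrt{dT}$. Since $J_*\ge0$, the first $H$ steps of the phases contribute at most $IHB'\le Ch\log^3T$ to $\sum_t(\hat c_t-J_*)$.

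For $t\in\TT_i$, including a shortened last phase, we use the notation of Appendix~\ref{app:ident}. Under the reference law the dither has mean zero and is independent of the innovations. Lemma~\ref{lem:stationary} therefore gives $\E^\circ\hat c_t\le J(\pi_i)+\beta p\sigma^2/2$. By \eqref{eq:change} and Lemma~\ref{lem:dependent}, for every $s>0$,
\[
\E\sum_{t\in\TT_i}\big(\hat c_t-\E^\circ\hat c_t\big)\le\frac{\E\kappa_i}s+\frac{sHB'^2|\TT_i|}8 .
\]
Sum over $i$ and choose $s=\sqrt{d/(HT)}/B'$. The total is at most $2B'\sqrt{HdT}\le C\sqrt{hdT}\log^{3/2}T$. Since $\Delta_i\ge0$ and $|\TT_i|\le n_i$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Let $\eta_i$ be the gradient error in phase $i$, and let $S=\sum_{i\le I'}r^i\,\E\Delta_i$. By \eqref{eq:descent} and $r(1-\theta)\le1-\theta/2$,
\[
S\le r\Delta_1+\Big(1-\frac\theta2\Big)S+\frac r\beta\sum_{i<I'}r^i\,\E\eta_i^2 .
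\]
Assumption~\ref{as:stable} gives $\Delta_1\le J(0)\le C$. Moreover, $r^i\le n_i\le2r^i$ and $\sum_{i\le I}r^i\le CT$. By \eqref{eq:grad2} and Lemma~\ref{lem:ident},
\[
\sum_{i\le I'}n_i\,\E\Delta_i\le2S\le C\Big(1+T\sigma^2+\Big(\frac h{\sigma^2}+h^3\log^5T\Big)d\log T\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $hd\le T$, substitute $\sigma^2=\sqrt{hd/T}$ in Lemmas~\ref{lem:transfer} and~\ref{lem:gaps}. If $hd>T$, then \eqref{eq:tail} gives $\reg(T)\le TB'+Cd$, and $T\le\sqrt{hdT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
Let $\F$ correspond to a maximal $T^{-2}$-separated subset of the parameter set, so that $N\le(3T^2)^D$. Let $\vartheta$ be the true parameter and $\vartheta'$ the nearest point of this subset. Let $e$ and $e'$ be the innovations that these two models assign to the data, and let $x_t$ be the true state.

With the same inputs, model $\vartheta'$ maps $e'$ to $y$. It maps $e$ to a sequence $y'$ with $y'_t-y_t=g_{\vartheta'}(x_t)-g_\vartheta(x_t)$. The two predictive laws of $y_t$ are Gaussian with identity covariance, and their means differ by $e'_t-e_t$. Hence the sum in Assumption~\ref{as:plant} is
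\[
\tfrac12\E\|e-e'\|^2\le\tfrac12L^2\,\E\|y-y'\|^2\le ChT^{-3}\le C .
\]
Every input process adapted to the innovations can be run on both models, and its expected costs differ by at most $ChT^{-2}$ per step. The two values of $TJ_*$ therefore differ by at most $C$. Apply Theorem~\ref{thm:upper} with $f_\star=f_{\vartheta'}$ and $d=\log N+C$.
\end{proof}

\section{Regret Lower Bounds}\label{app:lower}

Recall that $|u_t|\le2$ throughout this appendix.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The models.}
Divide $\R$ into the $D$ cells $\{e:j-1<D\Phi(e)\le j\}$, each of Gaussian measure $1/D$. Let $b_j(e)=|\sin(\pi D\Phi(e))|$ on cell $j$, and let $b_j=0$ elsewhere. For $\vartheta\in\{-1,1\}^D$ put $b_\vartheta=\sum_j\vartheta_jb_j$. All these functions are bounded by $1$ and are $2D$-Lipschitz. Define
\[
y_t=1+S_t+e_t,\qquad S_t=\frac ah\sum_{k=1}^hu_{t-k}\,b_\vartheta(e_{t-k}),\qquad a^4=\frac{Dh}{1536\,T}.
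\]
For $C_0$ large, $aD\le1/80$. Assumption~\ref{as:stable} then holds with $L=2$. The function $V_n(\cdot,e)$ is quadratic, with Hessian eigenvalues in $[2,2+2a^2]$. So Assumptions~\ref{as:smooth} and~\ref{as:pl} hold as well.

\paragraph{Reduction to estimation.}
We have $\E c_t\ge2+2\,\E S_t+\E u_t^2$ and $\sum_{t\le T}S_t\ge a\sum_{t\le T}u_tb_\vartheta(e_t)-2ah$. The policy $u_t=-ab_\vartheta(e_t)$ shows that $J_*\le2-a^2\,\E b_\vartheta(e_1)^2+a^4$. Completing the square gives
\begin{equation}\label{eq:lb}
\reg_\vartheta(T)\ge Y_\vartheta-Ta^4-4ah,\qquad Y_\vartheta=\E_\vartheta\sum_{t=1}^T\big(u_t+ab_\vartheta(e_t)\big)^2 .
\end{equation}
We claim that $\max_\vartheta Y_\vartheta\ge Ta^2/384$. In proving this we may assume that $Y_\vartheta\le Ta^2$ for all $\vartheta$. Then $\E_\vartheta\|u\|^2\le4Ta^2$.

\paragraph{Information.}
Let $\mathbb P_\vartheta$ be the law of the data, and let $\vartheta^j$ be $\vartheta$ with its $j$th sign reversed. Let $e'$ and $S'$ be the sequences that model $\vartheta^j$ assigns to the data. Then $e'-e=S-S'$ and $\KL(\mathbb P_\vartheta\|\mathbb P_{\vartheta^j})=\frac12\E_\vartheta\|e'-e\|^2$. With $Z_t^j=\sum_{k=1}^hu_{t-k}b_j(e_{t-k})$, the Lipschitz bound on $b_{\vartheta^j}$ gives
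\[
\|e'-e\|\le\frac{2a}h\|Z^j\|+4aD\|e'-e\|,\qquad\text{so}\qquad\|e'-e\|\le\frac{4a}h\|Z^j\| .
\]

To bound $\sum_j(Z_t^j)^2$, add the $h$ terms of the vector $(Z^j_t)_{j\le D}$ in chronological order. Let $z\in\R^D$ be the partial sum before time $s$, and let $j(s)$ be the cell containing $e_s$. The term at time $s$ increases $|z|^2$ by at most $z_{j(s)}^2+2u_s^2$. The index $j(s)$ is uniform and independent of $z$, so $\E z_{j(s)}^2=\E|z|^2/D$. Since $(1+1/D)^h\le3$,
\[
\sum_j\E_\vartheta(Z_t^j)^2\le6\sum_{k=1}^h\E_\vartheta u_{t-k}^2 .
\]
Consequently,
\[
\sum_j\KL(\mathbb P_\vartheta\|\mathbb P_{\vartheta^j})\le\frac{48a^2}h\,\E_\vartheta\|u\|^2\le\frac{192\,Ta^4}h=\frac D8 .
\]
By the Pinsker and Jensen inequalities, the average of $\TV(\mathbb P_\vartheta,\mathbb P_{\vartheta^j})$ over $j$ is at most $1/4$.

\paragraph{Testing.}
Let $\tilde e_t=y_t-1$, so that $|\tilde e_t-e_t|\le2a$. Define the observable quantities
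\[
W_j(\pm1)=\sum_{t:\ \tilde e_t\text{ in cell }j}\big(u_t\pm ab_j(\tilde e_t)\big)^2 .
\]
Since $|b_\vartheta(\tilde e_t)-b_\vartheta(e_t)|\le4aD$,
\begin{equation}\label{eq:W}
\E_\vartheta\sum_jW_j(\vartheta_j)\le2Y_\vartheta+32\,Ta^4D^2\le2Y_\vartheta+Ta^2/192 .
\end{equation}
The event $b_j(e_t)\ge1/2$ has probability $2/(3D)$, and it implies $b_j(\tilde e_t)\ge1/4$. By Chebyshev's inequality it occurs at least $T/(3D)$ times with probability at least $1-6D/T\ge3/4$. In that case
\[
W_j(1)+W_j(-1)\ge2a^2\sum_tb_j(\tilde e_t)^2\ge\frac{Ta^2}{24D}.
\]
Integrating against the minimum of the two laws gives
\[
\E_\vartheta W_j(\vartheta_j)+\E_{\vartheta^j}W_j(-\vartheta_j)\ge\frac{Ta^2}{24D}\Big(\frac34-\TV(\mathbb P_\vartheta,\mathbb P_{\vartheta^j})\Big).
\]
Sum over $j$ and average over $\vartheta$. The left side of \eqref{eq:W} then has average at least $Ta^2/96$, which proves the claim.

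Finally, $(Ta^4+4ah)/(Ta^2)=a^2+6144\,a^3/D\le1/768$ for $C_0$ large. By \eqref{eq:lb}, some model has regret at least $Ta^2/768\ge c\sqrt{hDT}$. \qed

\subsection{Proof of Theorem~\ref{thm:necessary}}

(a) Let $v=\E\tanh^2(e_1)$, $\tau=v^2/64$, and $A_t=\frac1h\sum_{k=1}^hu_{t-k}\tanh(e_{t-k})$. Consider the models
\[
y_t=3-A_t+e_t\qquad\text{and}\qquad y_t=3-A_t+(A_t-\tau)_+^2/\tau+e_t .
\]
In each, the conditional mean is a positive convex function of $A_t\in[-2,2]$ with a Lipschitz derivative. Also $u\mapsto A$ is linear with norm at most one. Thus Assumptions~\ref{as:stable}--\ref{as:pl} hold, the last by Lemma~\ref{lem:sufficient}(a).

In an open-loop experiment, $u$ is independent of $e$. Hoeffding's inequality gives $\Pr(A_t>\tau)\le\exp(-\tau^2h/8)$. The two models produce the same outputs unless $A_t>\tau$ for some $t$, which gives the bound on total variation.

For the first model, $J(\pi)\ge10-6\|\pi\|_2$. The policy $\tanh(e_0)$ has $A_t\in[0,1]$ with mean $v$, so $J_*\le10-4v$. The gap is therefore at least $v$ when $\|\pi\|_2\le v/2$. For the second model, the conditional mean is at least $3-5\tau/4$, so $J(\pi)\ge10-8\tau+\|\pi\|_2^2$. Since $J_*\le J(0)=10$, the gap is at least $v^2/8$ when $\|\pi\|_2\ge v/2$.

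(b) For $v\in\{-1,1\}^h$, let $v^0,\dots,v^{h-1}$ be its cyclic shifts. Call $v$ separated if $v^\top v^s<h/2$ for all $s\ne0$. For uniform $v$, each such product has mean zero and changes by at most $4$ when one sign is changed. By the bounded differences inequality, $v$ is separated with probability at least $1-he^{-h/32}\ge1/2$.

For separated $v$, put $w_t=(u_{t-h},\dots,u_{t-1})$ and define
\[
y_t=g_v(w_t)+e_t,\qquad g_v(w)=2-2\sum_{s=0}^{h-1}\Big(1-\frac{4|w-v^s|^2}h\Big)_+^3 .
\]
The summands have disjoint supports, because $|v^s-v^{s'}|^2>h$ for $s\neq s'$. So $0\le g_v\le2$. Each partial derivative of $g_v$ is $\OO(1/h)$, and so is the spectral norm of the Hessian of $g_v^2$. Each input enters $h$ windows, so Assumptions~\ref{as:stable} and~\ref{as:smooth} hold with absolute constants. Repeating $v$ periodically makes $g_v(w_t)=0$ for $t>h$. Hence $J_*\le2$.

Run any agent on the plant $y_t=2+e_t$, and independently draw a uniform separated $v$. If $|w_t-v^s|^2\le h/4$, then $v^s$ differs from the sign vector of $w_t$ in at most $h/4$ places. By Hoeffding's inequality, this has probability at most $2e^{-h/8}$ for each pair $(t,s)$. Since $2The^{-h/8}\le1/2$, with probability at least $1/2$ it never happens. On that event, the run on model $v$ with the same noise is identical, and $g_v(w_t)=2$ for all $t\le T$. The average over $v$ of $\E c_t$ is therefore at least $3$ for each $t$. Some $v$ thus has $\reg(T)\ge T$. \qed

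\section{Technical Lemmas and Theorems}\label{app:tech}

\begin{theorem}[\citealp{talagrand1996transportation}]\label{thm:talagrand}
Let $X$ and $W$ be nondecreasing functions of one real random variable, with $W\sim\mathcal N(0,1)$. Then $\E(X-W)^2\le2\,\KL\big(\mathrm{Law}(X)\,\|\,\mathcal N(0,1)\big)$.
\end{theorem}

\begin{lemma}[Donsker--Varadhan inequality]\label{lem:dv}
For probability measures $P,P'$ and a measurable function $Z$ that is bounded below, $\E_PZ\le\KL(P\|P')+\log\E_{P'}\exp Z$.
\end{lemma}

\begin{lemma}\label{lem:dependent}
Let $X_1,\dots,X_n$ take values in $[0,1]$. Suppose that the variables within each residue class of indices modulo $H$ are independent. Then, for every $s\in\R$,
\[
\E\exp\Big(\frac1H\sum_t\big(\tfrac12\E X_t-X_t\big)\Big)\le1,\qquad
\E\exp\Big(s\sum_t(X_t-\E X_t)\Big)\le\exp\frac{s^2Hn}8 .
\]
\end{lemma}

\begin{proof}
If each $Y_t$ is a function of $X_t$, H\"older's inequality over the $H$ residue classes gives $\E\exp(\sum_tY_t)\le\prod_t(\E\exp(HY_t))^{1/H}$. For the first claim, use $\E\exp(-X_t)\le1-\E X_t/2\le\exp(-\E X_t/2)$. For the second, use Hoeffding's lemma, $\E\exp(sH(X_t-\E X_t))\le\exp(s^2H^2/8)$.
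\end{proof}

\end{document}
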